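\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\init}[1]{\texttt{Init[#1]}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\avg}{avg}

\title{The Cost of Initialization in LoRA Finetuning:\\
Two Steps versus Width over Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low Rank Adaptation (LoRA) starts either from a random $A$ and $B=0$ (\init{A}) or from a random $B$ and $A=0$ (\init{B}). Hayou, Ghosh and Yu found that at width $n$ the largest stable learning rates of these schemes are of order $n^{-1/2}$ and $n^{-1}$. Their theorems concern feature sizes, for one data point, one adapter and a bounded number of steps, under an assumption on the optimizer's updates. We strengthen this comparison to a sharp separation in \emph{training time}. Our results cover Adam with mini-batches in deep nonlinear networks with all adapters trained, and assume nothing about the trajectory. \init{A} lowers the loss by a constant in two steps. To do as well under the same bound on the features, \init{B} needs $\Omega(sn/r)$ steps with any nonincreasing learning rate schedule, where $r$ is the rank and $s$ the LoRA multiplier. On shorter horizons, each \init{B} adapter acts on the model only as isotropic noise. We give examples attaining this lower bound. For one data point, one adapter and a smooth convex loss, \init{A} approaches the full finetuning loss in a number of steps independent of width and rank.
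\end{abstract}

\section{Introduction}
Large pretrained models are usually adapted to new tasks by training a small number of added parameters. In LoRA \cite{hu}, a frozen weight matrix receives a trainable low rank correction $sBA$, typically optimized with Adam \cite{adam}. The correction should vanish at the start, so one factor is set to zero and the other is drawn at random. It remains to decide which is which.

Hayou, Ghosh and Yu \cite[Theorems 1 and 2]{hgy} showed that this decision matters at large width $n$. With \init{A}, the adapter output stays bounded for learning rates up to order $n^{-1/2}$. With \init{B}, the threshold is $n^{-1}$, and $B$ is asymptotically frozen over any fixed number of steps. These theorems measure how large the feature updates are. They leave open whether either scheme lowers the loss, and how long the disadvantage of \init{B} lasts. This paper addresses both questions.

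\paragraph{Related Work.}
The analysis of \cite{hgy} builds on \cite{plus}. It uses one data point and one adapter, and assumes that the processed gradient of $A$ is aligned with the layer input at every step. Chen, Villar and Hayou \cite{mua} let the rank grow and found the rank-dependent learning rate scales used below, for SignSGD with one sample, one adapter and a fixed horizon. Liao and Yu \cite{liao} split the adapter output into an initialization term and a learned term, as we also do. They estimate feature sizes over $o(\sqrt n)$ steps under alignment and non-cancellation hypotheses, and point out that alignment can fail with mini-batches. These results concern the size of features.

The closest work on the loss is that of Zhu et al.\ \cite{zhu}. They show that in least squares a \emph{frozen} random $B$ fits only a random projection of the targets, and they discuss nonlinear models through their gradients. We determine how long this obstruction survives when $B$ is trained, and what form it takes in a nonlinear network. Dimension-dependent search phases for low rank finetuning with online SGD appear in \cite{dayi,nwemadji}, for teacher--student models. Our proofs use the familiar view of Adam as sign descent \cite{balles,xie}, and the net argument from Milman's proof of Dvoretzky's theorem \cite{milman}.

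\paragraph{LoRA Variations.}
The framework of \cite{plus,hgy} has motivated unequal learning rates \cite{plus}, nonzero initialization of both factors \cite{li}, and smaller or shrinking $A$ \cite{liao,stable}. We study unmodified LoRA with one learning rate for both factors.

\paragraph{Contributions.}
We prove the following.
\begin{enumerate}
\item \init{A} lowers the loss by a constant in two steps, with a learning rate of order $(snr)^{-1/2}$ (Theorem~\ref{thm:A}). In the setting of \cite{hgy}, it reaches any fixed accuracy in a number of steps independent of $n$ and $r$ (Theorem~\ref{thm:conv}).
\item For $o(sn/r)$ steps, a stable \init{B} run with nonincreasing learning rates behaves like the pretrained network with injected isotropic noise (Theorem~\ref{thm:B}).
\item The training times of the two schemes therefore differ by a factor $\Omega(sn/r)$, for every network satisfying our assumption (Corollary~\ref{cor}).
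\item The horizon $sn/r$ cannot be improved (Theorem~\ref{thm:sharp}).
\end{enumerate}

\section{Setup and Definitions}
Consider a pretrained network with $L$ LoRA layers, numbered in the order of evaluation. Layer $l$ has weights $W_l^*+sB_lA_l$, where $W_l^*\in\R^{n\times n}$ is frozen, $B_l,A_l^\top\in\R^{n\times r}$ are trained, and $s>0$. The choice in \cite{hu} is $s=\alpha/r$. A data point $x$, which includes its label, is drawn from a distribution $P$. This may be a finite training set or a population. When the layer is fixed, we drop $l$ and write $A_t,B_t$ for the weights after step $t$.

\paragraph{Notation.}
For a vector or matrix $X$, $\avg X$ is the mean of its entries and $|X|_p=(\avg_{i}|X_{i}|^p)^{1/p}$. Thus entries of order one give norms of order one. We write $|X|_\infty$ for the largest absolute entry, $\|\cdot\|_2$ for the Euclidean norm, and $\langle v,w\rangle=v^\top w/n$ on $\R^n$. For $u=(u_1,\dots,u_L)\in(\R^n)^L$, let $\|u\|=\sum_l|u_l|_2$. The expectation $\E$ is over the initialization, the batches and an independent $x\sim P$, while $\E_x$ is over $x$ alone.

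\subsection{Initialization and Optimizer}
The two schemes are as follows, with independent entries and layers.
\begin{itemize}
\item \init{A}: $B_0=0$ and $A_0$ has $\normal(0,1/n)$ entries.
\item \init{B}: $A_0=0$ and $B_0$ has $\normal(0,1/r)$ entries.
\end{itemize}
Each step averages the gradient over $b$ fresh independent samples from $P$, or over $P$ itself ($b=\infty$). At step $t$, Adam moves a coordinate with gradients $g_1,\dots,g_t$ by $-\eta_t\psi_t$, where
\[
\psi_t=\frac{\sum_{k\le t}p_{t,k}g_k}{(\sum_{k\le t}q_{t,k}g_k^2)^{1/2}+\varepsilon},\qquad
p_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^t},\qquad
q_{t,k}=\frac{(1-\beta_2)\beta_2^{t-k}}{1-\beta_2^t},
\]
and $0/0=0$. We allow $\varepsilon\geq0$ and either $0\le\beta_1<\sqrt{\beta_2}<1$ or $\beta_1=\beta_2=0$. The case $\beta_1=\beta_2=\varepsilon=0$ is SignSGD. The schedule $\eta_t>0$ is deterministic, and $\Lambda_t=\eta_1+\dots+\eta_t$.

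\subsection{LoRA Features}
Run the \emph{pretrained} network on $x$, adding a vector $u_l$ to the output of each matrix $W_l^*$. Let $\ell_x(u)$ be the resulting loss and $d_{x,l}(u)=n\nabla_{u_l}\ell_x(u)$. Let $z_{x,l}(u)$ be the input of layer $l$, which depends only on $u_1,\dots,u_{l-1}$. A superscript $\circ$ denotes the value at $u=0$.

\begin{defn}[LoRA features]
The LoRA features after step $t$ are the vectors $u^t=u^t(x)$ defined layer by layer by $u_l^t=sB_{l,t}A_{l,t}\,z_{x,l}(u^t)$. Their size and the expected loss are
\[
M_t=(\E\|u^t\|^2)^{1/2},\qquad \loss_t=\E\,\ell_x(u^t).
\]
\end{defn}
The loss of the finetuned network is exactly $\ell_x(u^t)$. The vector $u_l^t$ is the feature $Z_B^t$ of \cite{hgy}, including the multiplier, and stability means $M_t=O(1)$. The matrix $G_l=\E_x\,d^\circ_{x,l}(z^\circ_{x,l})^\top$ is $n$ times the full finetuning gradient at the pretrained model.

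\begin{assumption}[Pretrained network]\label{ass}
There is $C_0\ge1$ such that $s\le C_0$ and, for all $x,l,u$:
\begin{enumerate}
\item[(i)] $\ell_x$ and $z_{x,l}$ are $C^1$ and $C_0$-Lipschitz for $\|\cdot\|$, with $z_{x,l}$ measured in $|\cdot|_2$;
\item[(ii)] $|d_{x,l}(u)-d^\circ_{x,l}|_2\le C_0\|u\|^{1/2}$;
\item[(iii)] $|z^\circ_{x,l}|_4\le C_0$ and $|d^\circ_{x,l}|_4\le C_0$;
\item[(iv)] $|G_1|_2\ge1/C_0$.
\end{enumerate}
\end{assumption}
These are the magnitudes of the $\mu$P scaling \cite{mup}, which is also the reference scaling in \cite{hgy}. The pretrained weights need not be random. Appendix~\ref{app:mlp} verifies (i)--(iii) for deep networks with smooth activations. Condition (iv) says that the task produces a gradient at the first adapter.

Throughout, $c$ and $C$ are positive constants that depend only on $C_0,L,\beta_1,\beta_2$ and may change between occurrences. We always assume Assumption~\ref{ass} and
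\begin{equation}\label{eq:regime}
\frac1b+\frac{\varepsilon n}{s}+\frac rn\le c_0,
\end{equation}
where $c_0$ is a sufficiently small constant of this kind. The batch size thus need not grow with the width, and $\varepsilon$ is below the scale $s/n$ of the gradients. We abbreviate
\[
\lambda=(snr)^{-1/2},\qquad \zeta=\sqrt{sr/n},\qquad \kappa=\sqrt{(r/n)\log(n/r)}.
\]

\section{LoRA Training Time at Large Width}
This section states the results. All proofs are in Appendix~\ref{app}.

\subsection{Adam and the sign of the gradient}
The following deterministic estimate is our basic tool for handling the optimizer.

\begin{lemma}\label{lem:adam}
There is $K=K(\beta_1,\beta_2)\ge1$ such that $|\psi_t|\le K$ and, for every $g\in\R$,
\[
|g|\,|\psi_t-\sign g|\le K(2e+\varepsilon),\qquad e^2=\sum_{k\le t}q_{t,k}(g_k-g)^2 .
\]
In particular, $g\psi_t\ge|g|-K(2e+\varepsilon)$.
\end{lemma}

\subsection{\init{A} learns in a number of steps independent of width}
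\begin{thm}\label{thm:A}
There are constants $h_0\le1\le C_1$ such that the following hold with \init{A}.
\begin{itemize}
\item \underline{Stability}: for any schedule and any $t$, with $\tau=\Lambda_t/\lambda$,
\[
M_t\le C(1+\tau)^{2L-2}(\tau^2+\tau\zeta).
\]
\item \underline{Learning}: if $\eta_1=\eta_2=h\lambda$ and $C_1\zeta\le h\le h_0$, then $\loss_2\le\loss_0-ch^2$.
\item \underline{Instability}: if $L=1$, $\eta_1=\eta_2=h\lambda$ and $C_1\zeta\le h\le h_0/\zeta$, then $M_2\ge ch^2$.
\end{itemize}
\end{thm}

For fixed $r$ and $s$, this gives the threshold $n^{-1/2}$ of \cite{hgy} without an alignment assumption. It also shows that the loss decrease is proportional to the feature size, which is the best order a Lipschitz loss permits.

It is suggested in \cite[Section 3.5]{hgy} that growth of the internal features $Az$ pushes the optimal learning rate below order $n^{-1/2}$. Under Assumption~\ref{ass}, this does not happen at a fixed horizon $T\ge2$. Since $|\loss_t-\loss_0|\le C_0M_t$, a rate $o(\lambda)$ gives a vanishing gain, while the rate $h_0\lambda$ gives a constant gain. A constant learning rate minimizing $\min_{t\le T}\loss_t$ is therefore $\Omega(\lambda)$.

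In the setting of \cite{hgy}, we can follow the run to convergence.

\begin{thm}\label{thm:conv}
Let $L=1$ and let $P$ be a single point. Suppose that $d$ is $C_0$-Lipschitz in $|\cdot|_2$ and $\ell(0)-\inf\ell\le C_0$. For every $\delta>0$ there are $h\le h_0$, $T$ and $M$, depending only on $\delta,C_0,\beta_1,\beta_2$, with the following property. Run \init{A} with $\eta_1=\eta_2=h_0\lambda$ and $\eta_t=h\lambda$ for $t\ge3$. Then $\max_{t\le T}M_t\le M$. With probability tending to one as $r/n+\varepsilon n/s\to0$, some $t\le T$ satisfies
\[
|d(u^t)|_1\,(1+|u^t|_\infty)\le\delta .
\]
If $\ell$ is convex, then $\ell(u^t)\le\ell(u^*)+\delta(1+|u^*|_\infty)$ for this $t$ and every $u^*\in\R^n$.
\end{thm}
Here $u^*$ ranges over all changes that full finetuning can make to the output of the layer.

\subsection{\init{B} acts as noise for $o(sn/r)$ steps}
\begin{defn}[Noise injection]
Let $\omega_1,\dots,\omega_L$ be independent and uniform on $\{\omega\in\R^n:|\omega|_2=1\}$. For $F:(\R^n)^L\to\R$ and $\sigma\in\R_+^L$, set $\bar F(\sigma)=\E_\omega F(\sigma_1\omega_1,\dots,\sigma_L\omega_L)$. The noise floor is $\loss_{\rm noise}=\E_x\inf_\sigma\bar\ell_x(\sigma)$.
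\end{defn}
If each $\ell_x$ is convex, Jensen's inequality gives $\loss_{\rm noise}=\loss_0$. An example is a deep linear network with a convex output loss and adapters in every layer.

\begin{thm}\label{thm:B}
With \init{B}, the following hold for any schedule and any $t$.
\begin{itemize}
\item \underline{Stability}: $M_1\ge c\,sn\eta_1$, and $M_t\le C\nu(1+\nu)^{L-1}$ with $\nu=sn\Lambda_t(1+r\Lambda_t)$.
\item \underline{Equivalence to noise}: let $F_x$ be any family of $C_0$-Lipschitz functions of $u$, and let $\sigma^t=(|u_l^t|_2)_{l\le L}$. Then
\[
\E\,|F_x(u^t)-\bar F_x(\sigma^t)|\le CM_t(\kappa+r\Lambda_t).
\]
\item \underline{Loss}:
\begin{equation}\label{eq:floor}
\loss_t\ge\max\big\{\loss_{\rm noise},\ \loss_0-C_0M_t^{3/2}\big\}
-CM_t\Big(\kappa+M_1\,\frac{\Lambda_t}{\eta_1}\,\frac r{sn}\Big).
\end{equation}
\end{itemize}
\end{thm}

For a stable run with a nonincreasing schedule, $r\Lambda_t=O(tr/(sn))$. The error terms then vanish when $r=o(n)$ and $t=o(sn/r)$. This extends the frozen-$B$ regime of \cite{hgy} from bounded $t$ to that entire range, and identifies what the model computes in it. Of the $r$ numbers that an adapter extracts from its input, only one affects the prediction asymptotically: the size of the output.

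\subsection{The separation in training time is sharp}
\begin{defn}[Training time]
$T_A(\delta,M)$ is the least $T$ for which some nonincreasing schedule, with \init{A}, gives $\loss_T\le\loss_0-\delta$ and $\max_{t\le T}M_t\le M$. It is infinite if there is none. We define $T_B(\delta,M)$ in the same way for \init{B}.
\end{defn}

\begin{cor}\label{cor}
There are $\delta_*,M_*>0$, depending only on $C_0,L,\beta_1,\beta_2$, such that
\[
T_A(\delta_*,M_*)\le2\qquad\text{and}\qquad T_B(\delta_*,M_*)\ge c\,\frac{sn}r .
\]
If $\loss_{\rm noise}=\loss_0$, then also $T_B(\delta,M)\ge c\,\delta M^{-2}sn/r$ for every $M>0$ and every $\delta\ge CM\kappa$.
\end{cor}

The next theorem gives matching upper bounds. Its examples have $L=1$ and one data point with layer input $z=\one$, the all-ones vector. They satisfy Assumption~\ref{ass} and $\loss_{\rm noise}=\loss_0$.

\begin{thm}\label{thm:sharp}
Use \init{B} and $\varepsilon=0$, and let $y=\one\in\R^n$.
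\begin{itemize}
\item \underline{Sharpness in $n,r,s$}: use SignSGD on the convex loss $\ell(u)=(1+|u-y|_2^2)^{1/2}-1$. Let $n\to\infty$ with $r\log n/n\to0$ and $r/(sn)\to0$. For each $\delta>0$ there is $h\ge1$ such that, for large $n$, the constant rate $h/(sn)$ gives $\loss_T\le\delta$ and $\max_{t\le T}M_t\le5h$ for some $T\le 3sn/r$.
\item \underline{Sharpness with momentum and warmup}: let $r=1$, with any admissible $\beta_1,\beta_2$. Fix a smooth positive $f$ on $[0,\infty)$ with $f(q)=q^{-1/2}$ for $q\ge1$, and let $\ell(u)=-\langle y,u\rangle f(|u|_2^2)$. There is a constant $\tau>0$ such that, for large $n$, every schedule with
\[
\eta_1=\frac4{sn},\qquad \eta_t\le\min(t\eta_1,\tau^2),\qquad \tau\le\Lambda_T\le2\tau
\]
gives $\loss_T\le\loss_0-\tau/5$ and $\max_{t\le T}M_t\le C$.
\end{itemize}
\end{thm}
In the first example, $T_B(\delta,M)=\Theta(sn/r)$ for each fixed $\delta\in(0,\loss_0)$ and each large enough fixed $M$. The second shows that $\Lambda_t/\eta_1$ is the right measure of time in \eqref{eq:floor}. In particular, under linear warmup $\eta_t\le t\eta_1$, the bound \eqref{eq:floor} forces $\Omega(\sqrt{sn/r})$ steps, and this order is attained for $r=1$.

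\section{Conclusion and Limitations}
The two initializations of LoRA differ in training time by a factor that grows linearly with the width at fixed rank and multiplier. With \init{B}, stability restricts the learning rate to order $1/(sn)$, while $B$ needs a total learning rate of order $1/r$ to leave its random initial subspace.

The results have several limits. Convergence of \init{A} is proved only for one data point and one adapter, and our bound on $T$ is at least exponential in $1/\delta$. For general data we prove a constant decrease of the loss. Sharpness for growing $r$ is proved only for SignSGD. We do not reprove the claims of \cite{hgy} that feature updates have order one at every step, which rely on their assumption about the trajectory. Assumption~\ref{ass} excludes nonsmooth activations and readouts of size $n^{-1/2}$, such as those in the teacher--student experiment of \cite{hgy}. Finally, we report no experiments. In practice, finetuning often lasts longer than $sn/r$ steps, so our bounds do not predict a large gap in final accuracy.

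\appendix
\section{Theory and Proofs}\label{app}

\subsection{Networks satisfying Assumption~\ref{ass}}\label{app:mlp}
Let $Y_0=W_{in}x$ and $Y_l=\chi Y_{l-1}+\phi(X_l)$, where $X_l=W_l^*Y_{l-1}+u_l$ and $\chi\in\{0,1\}$. Suppose that $\|W_l^*\|_\op$, $\phi'$ and $\phi''$ are bounded. Let $W_{out}$ have a bounded number of rows and entries $O(1/n)$. Let the loss be a function of $W_{out}Y_L$ with bounded Lipschitz gradient, such as cross-entropy. Then (i) follows by composition.

Put $D_l=n\,\partial\ell/\partial Y_l$, so that $d_l=\phi'(X_l)\odot D_l$ and $D_{l-1}=\chi D_l+W_l^{*\top}d_l$. Suppose the pretrained vectors $Y_l^\circ,D_l^\circ$ have bounded $|\cdot|_4$ norms. Then (iii) holds, and
\[
|d_l-d_l^\circ|_2\le C|D_l-D_l^\circ|_2+|\phi'(X_l)-\phi'(X_l^\circ)|_4\,|D_l^\circ|_4
\le C|D_l-D_l^\circ|_2+C\|u\|^{1/2},
\]
because $|v|_4^2\le|v|_\infty|v|_2$. Since $|D_L-D_L^\circ|_2\le C\min(1,\|u\|)$, downward induction gives (ii).

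\subsection{Basic estimates}
We use two standard facts.
\begin{itemize}
\item[(F1)] For an $n\times r$ standard Gaussian matrix, each of the events $\sigma_{\max}\ge\sqrt n+\sqrt r+a$ and $\sigma_{\min}\le\sqrt n-\sqrt r-a$ has probability at most $e^{-a^2/2}$ \cite[Theorem II.13]{ds}.
\item[(F2)] If $F$ is $1$-Lipschitz for the Euclidean norm, then $\E e^{a(F-\E F)}\le e^{Ca^2}$ under a standard Gaussian law, and $\E e^{a(F-\E F)}\le e^{Ca^2/n}$ under the uniform law on the unit sphere of $\R^n$ \cite[Theorems 5.1.4 and 5.2.2]{versh}.
\end{itemize}
By (F1), $\|A_0\|_\op$ and $\sqrt{r/n}\,\|B_0\|_\op$ have bounded moments of every fixed order.

Lemma~\ref{lem:adam} shows that each entry of $A$ and $B$ moves by at most $K\Lambda_t$ in $t$ steps. Hence
\begin{equation}\label{eq:move}
\|A_t-A_0\|_\op,\ \|B_t-B_0\|_\op\le K\Lambda_t\sqrt{nr}.
\end{equation}
By (i), the LoRA features satisfy $|u_l|_2\le|sB_lA_lz_l^\circ|_2+C_0\|sB_lA_l\|_\op\sum_{k<l}|u_k|_2$. Induction gives
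\begin{equation}\label{eq:rec}
\|u\|\le\Big(\sum_l|sB_lA_lz_l^\circ|_2\Big)\prod_{l=2}^L\big(1+C_0\|sB_lA_l\|_\op\big).
\end{equation}
Finally, (i) gives $|d_l(u)|_2\le C_0$, and integrating (ii) along a segment gives
\begin{equation}\label{eq:taylor}
\Big|\ell_x(u)-\ell_x(0)-\sum_l\langle d_l^\circ,u_l\rangle\Big|\le C_0\|u\|^{3/2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:adam}}
\begin{proof}
Take $K=1$ if $\beta_1=\beta_2=0$, and $K^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$ otherwise. We have $p_{t,k}\le\beta_1^{t-k}$ and $(1-\beta_2)\beta_2^{t-k}\le q_{t,k}\le\beta_2^{t-k}$, so $\sum_kp_{t,k}^2/q_{t,k}\le K^2$. Both families of weights sum to one.

Write $\psi_t=m/(\sqrt v+\varepsilon)$. Cauchy--Schwarz gives $|m|\le K\sqrt v$ and $|m-g|\le Ke$. The triangle inequality gives $|\sqrt v-|g||\le e$. The claim follows from
\[
|g|\psi_t-g=\psi_t\,(|g|-\sqrt v-\varepsilon)+(m-g).\qedhere
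\]
\end{proof}

\subsection{Signs of a random projection of the gradient}
The next lemma replaces the alignment assumption for both initializations.

\begin{lemma}\label{lem:sign}
Let $G$ be $G_l$ or $G_l^\top$. Let $\Gamma\in\R^{n\times r}$ have independent $\normal(0,1/n)$ entries, and set $\Xi=G\Gamma$, $S=\sign\Xi$ and $Q=S^\top G/n$.
\begin{enumerate}
\item[(a)] If $l=1$, then $\E|Q|_1\ge c$.
\item[(b)] If a random matrix $\psi$ satisfies $|\psi|_\infty\le K$ and $\E|\Xi\odot(\psi-S)|_1\le\Delta$, with $\Delta>0$, then $\E|\psi^\top G/n-Q|_1\le C\sqrt\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho_j$ and $\rho'_k$ be the $|\cdot|_2$ norms of row $j$ and column $k$ of $G$. By (iii) and Minkowski's inequality, $|\rho|_4,|\rho'|_4\le C_0^2$. Also $\Xi_{ji}\sim\normal(0,\rho_j^2)$. Zero rows contribute nothing below.

(a) The nuclear norm of $G$ is at most $C_0^2n$, and its squared Frobenius norm is at least $n^2/C_0^2$. Thus $\|G\|_\op\ge n/C_0^4$. Let $v$ be a top right singular vector with $\|v\|_2=1$, and let $w=Gv/\sqrt n$. Then $|w|_2\ge C_0^{-4}$ and $|w_j|\le\rho_j$.

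Fix $i$ and let $Q_i$ be row $i$ of $Q$. The variable $N=\sqrt n\,v^\top\Gamma_{:,i}$ is standard normal and has covariance $w_j$ with $\Xi_{ji}$. Therefore $\E[NS_{ji}]=\sqrt{2/\pi}\,w_j/\rho_j$. Using Cauchy--Schwarz on both sides,
\[
(\E|Q_i|_2^2)^{1/2}\ge\E\Big[N\,\frac{Q_iv}{\sqrt n}\Big]
=\sqrt{\frac2\pi}\,\avg_j\frac{w_j^2}{\rho_j}
\ge\sqrt{\frac2\pi}\,\frac{|w|_2^4}{|\rho|_3^3}\ge c .
\]
Since $|Q_{ik}|\le\rho_k'$, H\"older's inequality gives $|Q_i|_2^2\le|Q_i|_1^{2/3}|\rho'|_4^{4/3}$. Jensen's inequality now yields $\E|Q_i|_1\ge c$.

(b) We have $|\psi^\top G/n-Q|_1\le\avg_{j,i}\rho_j|\psi_{ji}-S_{ji}|$. Entries with $|\Xi_{ji}|\ge\sqrt\Delta\rho_j$ contribute at most $\sqrt\Delta$ in expectation. Each entry fails this inequality with probability at most $\sqrt\Delta$, so the others contribute at most $(K+1)|\rho|_1\sqrt\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}
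\begin{proof}
\emph{Stability.} Split $A_t=A_0+(A_t-A_0)$. By \eqref{eq:move} and $|B_t|_\infty\le K\Lambda_t$,
\begin{equation}\label{eq:Abounds}
|sB_tA_tz^\circ|_2\le K^2C_0\tau^2+K\tau\zeta|A_0z^\circ|_2,\qquad
\|sB_tA_t\|_\op\le K^2\tau^2+K\tau\sqrt s\,\|A_0\|_\op .
\end{equation}
The entries of $A_0z^\circ$ are $\normal(0,|z^\circ|_2^2)$. Insert \eqref{eq:Abounds} into \eqref{eq:rec} and apply H\"older's inequality.

For the other two claims, let $\eta=h\lambda$, so that $sr\eta=h\zeta$ and $n\eta=h/\zeta\ge C_1$. Put
\[
\Delta=b^{-1/2}+\varepsilon n/s+(h\zeta)^{1/2}+(L-1)h .
\]
In both claims $h\zeta\le h_0$, and $\Delta$ can be made smaller than any given constant by the choice of $h_0$ and $c_0$.

\emph{Step 1: the first two gradients.} Fix a layer. Let $d\bar Z$ be $n$ times the gradient of the sample loss with respect to the layer output, in the finetuned network. Let $H_t$ be the average of $d\bar Z\,z^\top$ over batch $t$. The gradients at step $t$ are
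\[
\nabla_B=\frac snH_tA_{t-1}^\top,\qquad \nabla_A=\frac snB_{t-1}^\top H_t .
\]
In particular $A_1=A_0$. We claim that, for $t=1,2$,
\begin{equation}\label{eq:H}
\E|H_t-G|_2^2+\E|(H_t-G)A_0^\top|_2^2\le C\Delta^2 .
\end{equation}
Let $H_t^\circ$ be the average of $d^\circ z^{\circ\top}$ over batch $t$. It has mean $G$ and is independent of $A_0$, so it satisfies \eqref{eq:H} with right side $C/b$. Since $H_1=H_1^\circ$, it remains to bound $H_2-H_2^\circ$.

The matrix $B_{l,1}$ depends only on batch 1 and $A_{l,0}$. Hence, for a sample of batch 2, the input $z_l=z_l(u^1)$ is independent of $A_{l,0}$. Conditioning on $v\in\{z_l,\,z_l-z_l^\circ\}$ gives $\E|A_{l,0}v|_2^4\le3\E|v|_2^4$. As $|B_1|_\infty\le\eta$, we have $|u_l^1|_2\le h\zeta|A_{l,0}z_l|_2$. Induction on $l$ shows that $\|u^1\|$, $|z_l-z_l^\circ|_2$ and $|A_{l,0}(z_l-z_l^\circ)|_2$ have $L^4$ norms at most $Ch\zeta$.

The chain rule gives
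\[
d\bar Z_l=d_l(u^1)+\sum_{k>l}\Big(\frac{\partial z_k}{\partial u_l}\Big)^{\!\top}(sB_{k,1}A_{k,0})^\top d\bar Z_k .
\]
The Jacobians have norm at most $C_0$, and $\|sB_{k,1}A_{k,0}\|_\op\le h\sqrt s\|A_{k,0}\|_\op$. By (ii) and downward induction, $|d\bar Z_l-d_l^\circ|_2$ has $L^4$ norm at most $C\Delta$. Now $H_2-H_2^\circ$ is the batch average of $(d\bar Z-d^\circ)z^\top+d^\circ(z-z^\circ)^\top$, and $|vw^\top|_2=|v|_2|w|_2$. The Minkowski and Cauchy--Schwarz inequalities give \eqref{eq:H}.

\emph{Step 2: the updates.} Use the notation of Lemma~\ref{lem:sign} with $\Gamma=A_0^\top$. Let $\psi_1,\psi_2$ be the Adam directions for $B$. They are unchanged if the gradients and $\varepsilon$ are multiplied by $n/s$. Lemma~\ref{lem:adam} with $g=\Xi_{ji}$, together with \eqref{eq:H}, gives $\E|\Xi\odot(\psi_t-S)|_1\le C\Delta$. By Lemma~\ref{lem:sign}(b),
\begin{equation}\label{eq:psi}
\E|\psi_t^\top G/n-Q|_1\le C\sqrt\Delta,\qquad t=1,2.
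\end{equation}
The first gradient of $A$ is zero. The second is $-s\eta Q'$, where $Q'=\psi_1^\top H_2/n$. By \eqref{eq:H} and \eqref{eq:psi}, $\E|Q'-Q|_1\le C\sqrt\Delta$. The definition of Adam gives $A_2-A_0=c_\beta\eta J$, where
\[
J_{ik}=\frac{Q'_{ik}}{|Q'_{ik}|+\varepsilon'},\qquad
c_\beta=\frac{\sqrt{1+\beta_2}}{1+\beta_1},\qquad
\varepsilon'=\frac{\varepsilon\sqrt{1+\beta_2}}{s\eta}\le2\Delta .
\]
We have $|J|_\infty\le1$, and Lemma~\ref{lem:adam} with $t=1$ gives $\avg(Q\odot J)\ge|Q|_1-K(2|Q'-Q|_1+\varepsilon')$.

Let $w=sB_2(A_2-A_0)z^\circ$. Since $B_2=-\eta(\psi_1+\psi_2)$ and $snr\eta^2=h^2$,
\begin{equation}\label{eq:main}
\E_x\langle d^\circ,w\rangle=-c_\beta h^2\avg\Big(\frac{(\psi_1+\psi_2)^\top G}n\odot J\Big)
\le-c_\beta h^2\,(2|Q|_1-R),
\end{equation}
where $R\ge0$ and $\E R\le C\sqrt\Delta$.

\emph{Step 3: the loss.} In each layer,
\[
u^2_l-w_l=sB_2A_0z^\circ+sB_2A_2\,(z(u^2)-z^\circ).
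\]
The first term has expected $|\cdot|_2$ norm at most $Ch\zeta\le Ch^2/C_1$. The second vanishes when $L=1$. In that case, \eqref{eq:main} and Lemma~\ref{lem:sign}(a) give
\[
C_0M_2\ge-\E\langle d^\circ,u^2\rangle\ge h^2(c-C\sqrt\Delta-C/C_1).
\]
For general $L$ and $h\le h_0$, the stability bound gives $M_2\le Ch^2$. By \eqref{eq:Abounds}, the second term then has expected norm at most $ChM_2\le Ch^3$. The expected error in \eqref{eq:taylor} is at most $C_0M_2^{3/2}\le Ch^3$. Sum \eqref{eq:main} over layers, using $\E|Q|_1\ge c$ for $l=1$ and $|Q|_1\ge0$ for the others. This yields
\[
\loss_0-\loss_2\ge h^2(c-C\sqrt\Delta-C/C_1-Ch).
\]
Both claims follow by taking $C_1$ large and $h_0,c_0$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
\begin{proof}
\emph{The first two steps.} Here $G=d^\circ z^\top$, so $|Q|_1=|d^\circ|_1|z|_1$ almost surely. This number is at least $c$ by Lemma~\ref{lem:sign}(a). We may take $b=\infty$, so $\Delta\to0$, and both $R$ and $|sB_2A_0z|_2$ tend to zero in probability. Thus \eqref{eq:taylor}, \eqref{eq:Abounds} and \eqref{eq:main} give
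\[
\ell(u^2)\le\ell(0)-ch_0^2+Ch_0^3+o_{\Prob}(1).
\]
With $h_0$ small enough, there is a constant $\gamma>0$ such that $\ell(u^2)\le\ell(0)-2\gamma$ with probability tending to one.

\emph{Rescaling.} Set $U=B/\lambda$, $a=Az/(n\lambda)$, $\hat\eta_t=\eta_t/\lambda$ and $\tau_t=\Lambda_t/\lambda$. Then $u=Ua/r$. After division by $s\lambda$, the gradients and the stabilizer of Adam become
\[
g^B=d\,a^\top,\qquad g^A=(U^\top d/n)\,z^\top,\qquad \hat\varepsilon=\zeta\varepsilon n/s\to0 .
\]
The updates are $U_t=U_{t-1}-\hat\eta_t\psi_t^B$ and $a_t=a_{t-1}-\hat\eta_t\psi_t^Az/n$. Also $|a_0|_2=\zeta|A_0z|_2\to0$ in probability. We work on the event that $|a_0|_2\le1$ and $\ell(u^2)\le\ell(0)-2\gamma$.

Fix $\bar\tau>2$, and let $T$ be the first step with $\tau_T\ge\bar\tau$. Below, $C'$ may depend on $\bar\tau$ but not on $h$. For $t\le T$, we have $|U_t|_\infty,|a_t|_2\le C'$, and step $t$ changes each entry of $U$ and $a$ by at most $C\hat\eta_t$. Use $|Ua/r|_\infty\le|U|_\infty|a|_1$, $|U^\top d/n|_\infty\le|U|_\infty|d|_1$ and the Lipschitz bound on $d$. They show that step $t$ changes $u$, $g^A$ and $g^B$ by at most $C'\hat\eta_t$ in $|\cdot|_2$.

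\emph{Descent.} For $t\ge3$, Taylor's formula gives
\[
\ell(u^t)\le\ell(u^{t-1})-h\avg(g_t^B\odot\psi_t^B)-h\avg(g_t^A\odot\psi_t^A)+C'h^2,
\]
where $g_t$ is evaluated after step $t-1$. For either factor, $|g_k-g_t|_2\le C'h(t-k)$ when $3\le k\le t$, and $|g_k-g_t|_2\le C'$ when $k\le2$. Apply Lemma~\ref{lem:adam} entrywise with $g=g_t$. Since $q_{t,k}\le\beta_2^{t-k}$,
\[
\avg(g_t\odot\psi_t)\ge|g_t|_1-C'\big(h+\beta_2^{(t-2)/2}+\hat\varepsilon\big).
\]
Summing, and using $hT\le C'$, we obtain for $2\le t\le T$
\[
\ell(u^t)+h\sum_{k=2}^{t-1}|d(u^k)|_1|a_k|_1\le\ell(u^2)+C'(h+\hat\varepsilon)\le\ell(0)-\gamma,
\]
provided $h$ and $\hat\varepsilon$ are small in terms of $\bar\tau$.

This has two consequences. First, $|u^t|_\infty\ge\gamma/C_0$ for $2\le t\le T$, because $\ell$ is Lipschitz. Second, since $|u^k|_\infty\le K\tau_k|a_k|_1$ and $\ell(0)-\inf\ell\le C_0$,
\[
\sum_{k=2}^{T-1}\frac h{\tau_k}\,|d(u^k)|_1|u^k|_\infty\le KC_0 .
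\]
The weights $h/\tau_k$ sum to at least $\log(\tau_T/\tau_2)\ge\log(\bar\tau/2)$. Hence some $k$ satisfies
\[
|d(u^k)|_1(1+|u^k|_\infty)\le\frac{KC_0(1+C_0/\gamma)}{\log(\bar\tau/2)} .
\]
Choose $\bar\tau$ to make this at most $\delta$, and then choose $h$. The bound on $M_t$ follows from Theorem~\ref{thm:A}. For convex $\ell$, use $\ell(u^k)-\ell(u^*)\le\langle d(u^k),u^k-u^*\rangle$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}
\begin{proof}
Let $\mathcal E$ be the event that $\sigma_{\min}(B_{l,0})\ge\frac12\sqrt{n/r}$ for all $l$. By \eqref{eq:regime} we may assume $r\le n/16$, so (F1) gives $\Prob(\mathcal E^c)\le Le^{-n/32}$. On $\mathcal E$, we have $|B_0a|_2\ge|a|_2/2$ for all $a\in\R^r$.

\emph{Stability.} By \eqref{eq:move}, $\|sB_tA_t\|_\op\le Ksn\Lambda_t(\sqrt{r/n}\,\|B_0\|_\op+Kr\Lambda_t)$. With \eqref{eq:rec}, this gives the upper bound.

For the lower bound, consider layer 1 and write $A_1=-\eta_1\psi^\top$. Put $\Gamma=\sqrt{r/n}\,B_0$. The first gradient of $A^\top$ is $s(nr)^{-1/2}H_1^{\circ\top}\Gamma$, and $\E|(H_1^\circ-G_1)^\top\Gamma|_2^2\le C/b$. Rescaling this gradient to $H_1^{\circ\top}\Gamma$ replaces $\varepsilon$ by $\varepsilon\sqrt{nr}/s\le\varepsilon n/s$. Lemmas~\ref{lem:adam} and~\ref{lem:sign}, with $G=G_1^\top$, give
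\[
\E|\psi^\top G_1^\top/n|_1\ge c-C(b^{-1/2}+\varepsilon n/s)^{1/2}\ge c/2 .
\]
Since $\psi^\top G_1^\top=\E_x(\psi^\top z^\circ)d^{\circ\top}$ and $|d^\circ|_1\le C_0$, it follows that $\E|A_1z^\circ|_1\ge cn\eta_1$. Always $|A_1z^\circ|_1\le C_0n\eta_1$, and $n\ge1/c_0$, so $\mathcal E^c$ contributes at most $cn\eta_1/2$ to this expectation. On $\mathcal E$, $|u_1^1|_2\ge s|A_1z^\circ|_1/2$. Thus $M_1\ge c\,sn\eta_1$.

\emph{Concentration on the initial subspaces.} Let $O_l$ be $\sqrt n$ times the Gram--Schmidt basis of the columns of $B_{l,0}$. For fixed $v_l\in\R^r$, we have $|O_lv_l|_2=\|v_l\|_2$, and $O_lv_l$ has the law of $\|v_l\|_2\,\omega_l$. Condition on $x$, which is independent of the initialization, and define
\[
X(v)=F_x(O_1v_1,\dots,O_Lv_L)-\bar F_x(\|v_1\|_2,\dots,\|v_L\|_2),\qquad
Y_R=\sup_{\sum_l\|v_l\|_2\le R}|X(v)| .
\]
Applying (F2) one sphere at a time shows that, for each $v$ in this ball, $X(v)$ is centered and subgaussian with variance proxy $CR^2/n$. Moreover, $X$ is $2C_0$-Lipschitz for the norm $\sum_l\|v_l\|_2$. The ball has an $R\sqrt{r/n}$-net of size at most $(3\sqrt{n/r})^{Lr}$. A union bound over the net, followed by integration of the tail, gives
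\begin{equation}\label{eq:net}
(\E Y_R^4)^{1/4}\le CR\kappa .
\end{equation}

\emph{Comparison with the trained features.} In layer $l$, write $u_l^t=B_ta$ with $a=sA_tz_l(u^t)$. Let $\tilde u_l$ be the nonnegative multiple of $B_0a$ with the same norm as $u_l^t$. It is well defined because $B_0$ is almost surely injective, and it is zero if $a=0$. Then $\tilde u_l=O_lv_l$ for a random $v$ with $\|v_l\|_2=\sigma_l^t$. Split according to the dyadic size of $\|u^t\|/M_t$. By \eqref{eq:net} and the H\"older and Markov inequalities,
\[
\E|F_x(\tilde u)-\bar F_x(\sigma^t)|
\le\E Y_{M_t}+\sum_{k\ge1}(\E Y_{2^kM_t}^4)^{1/4}\,4^{-3(k-1)/4}\le CM_t\kappa .
\]
On $\mathcal E$, \eqref{eq:move} gives $|B_ta-B_0a|_2\le2Kr\Lambda_t|B_0a|_2$. For nonzero vectors $w,w'$, the normalized vectors differ by at most $2|w-w'|_2/|w'|_2$. Hence $\|u^t-\tilde u\|\le4Kr\Lambda_t\|u^t\|$ on $\mathcal E$. Off $\mathcal E$ we use $\|u^t-\tilde u\|\le2\|u^t\|$, which contributes at most $2M_t\Prob(\mathcal E^c)^{1/2}\le CM_t\kappa$ in expectation. Since $F_x$ is Lipschitz, the second claim follows.

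\emph{Loss.} Take $F_x=\ell_x$. By definition, $\E\bar\ell_x(\sigma^t)\ge\loss_{\rm noise}$. Since $\E\omega_l=0$, \eqref{eq:taylor} also gives $\E\bar\ell_x(\sigma^t)\ge\loss_0-C_0M_t^{3/2}$. Finally, the first claim implies $r\Lambda_t\le CM_1(\Lambda_t/\eta_1)\,r/(sn)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
For a constant $h\le h_0$ and small enough $c_0$, Theorem~\ref{thm:A} gives $M_1,M_2\le M_*:=Ch^2$ and $\loss_0-\loss_2\ge\delta_*:=ch^2$. Fix $h$ so small that $C_0M_*^{3/2}\le\delta_*/2$. A nonincreasing schedule has $\Lambda_T/\eta_1\le T$. So, by \eqref{eq:floor}, an \init{B} run with the same gain and the same feature bound satisfies
\[
\delta_*/2\le CM_*\big(\kappa+M_*Tr/(sn)\big).
\]
For small $c_0$ we have $CM_*\kappa\le\delta_*/4$, and therefore $T\ge c\,sn/r$. The last claim follows in the same way from the term $\loss_{\rm noise}$ in \eqref{eq:floor}.
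\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
Put $a=sAz$, so that $u=Ba$. Changing the sign of a column of $B$ and of the matching row of $A$ commutes with training. We may therefore flip columns so that $\alpha_i:=\langle(B_0)_{:,i},y\rangle>0$ for all $i$.

In both examples, $|u^t|_2\le n^{O(1)}(1+\|B_0\|_\op)$ for $t\le T$. Events with probability smaller than every power of $1/n$ thus contribute $o(1)$ to $M_t^2$ and $\loss_T$. We call such events negligible.

\begin{proof}[Proof of the first part]
Here constants may depend on $h$. Let $\eta=h/(sn)$, $\mu=r\eta\to0$ and $k_*=\lfloor\sqrt h/\mu\rfloor$. The vector $d$ is a positive multiple of $Ba-y$, so one SignSGD step is
\[
a\leftarrow a-h\sign\big(B^\top(Ba-y)\big),\qquad B\leftarrow B-\eta\sign(Ba-y)\sign(a)^\top .
\]
Define
\[
v_0=B_0\one-y/h,\qquad v_{k+1}=v_k-\mu\sign v_k,\qquad B^{(k)}=B_0+(v_k-v_0)\one^\top/r ,
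\]
so that $hB^{(k)}\one-y=hv_k$. We will show that, outside a negligible event,
\begin{equation}\label{eq:cycle}
\langle B^{(k)}_{:,i},y\rangle>0\quad\text{and}\quad\langle B^{(k)}_{:,i},v_k\rangle>0
\qquad\text{for all }i\le r,\ k\le k_* .
\end{equation}
Given \eqref{eq:cycle}, induction shows that $a_{2k}=0$, $a_{2k+1}=h\one$ and $B_{2k}=B_{2k+1}=B^{(k)}$ for $k\le k_*$.

\emph{The law of $v_0$.} Write $(B_0)_{:,i}=\xi_i+\alpha_iy$. The $\xi_i$ are centered Gaussian vectors on $y^\perp$ with variance $1/r$ in each direction. The $\alpha_i$ are absolute values of $\normal(0,1/(nr))$ variables. All of these are independent. Let $N\sim\normal(0,1)$ and $V=N-1/h$.

The sum $\sum_i\xi_i$ is the projection on $y^\perp$ of a standard Gaussian vector. The $2$-Wasserstein distance from the empirical law of its entries to $\normal(0,1)$ has mean $o(1)$, and is $n^{-1/2}$-Lipschitz in that vector. Likewise, $\sum_i\alpha_i$ has mean at most $\sqrt{r/n}$ and is an $n^{-1/2}$-Lipschitz function of standard Gaussians. Fix a small $\theta>0$. By (F2), outside a negligible event the empirical law of $v_0$ is within Wasserstein distance $\theta$ of the law of $V$. We assume this from now on.

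Entrywise, $v_k=v_0-f_k(v_0)$ for an odd function $f_k$. It satisfies $f_k(j\mu)=j\mu$ for integers $0\le j\le k$, and $f_k=k\mu$ on $[k\mu,\infty)$. On each interval $((j-1)\mu,j\mu)$ with $1\le j\le k$, it is constant and equal to one of the endpoints. Hence $f_k$ is nondecreasing, and $|v_k-S_{k\mu}(v_0)|_\infty\le\mu$, where $S_\vartheta(v)=\sign(v)(|v|-\vartheta)_+$. In particular $|v_k|_2\le3$.

\emph{The first inequality in \eqref{eq:cycle}.} Let $\Phi_n$ be the empirical distribution function of $v_0$, and $\Phi$ the distribution function of $N$. For small $\theta$, $\Phi_n$ is uniformly close to $\Phi(\cdot+1/h)$, so $\Phi_n\ge\Phi$ on $[-\sqrt h,\sqrt h]$. This interval contains all jumps of $f_k$, and almost surely no entry of $v_0$ lies at a jump. Since $\E f_k(N)=0$,
\[
\langle v_k-v_0,y\rangle=\E f_k(N)-\avg f_k(v_0)=\int(\Phi_n-\Phi)\,df_k\ge0 .
\]
Thus $\langle B^{(k)}_{:,i},y\rangle\ge\alpha_i>0$.

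\emph{The second inequality in \eqref{eq:cycle}.} With bars denoting averages over $i$,
\begin{equation}\label{eq:split}
\langle B^{(k)}_{:,i},v_k\rangle=\frac1r\Big(|v_k|_2^2+\frac{\langle y,v_k\rangle}h\Big)
+\langle\xi_i-\bar\xi,v_k\rangle+(\alpha_i-\bar\alpha)\langle y,v_k\rangle .
\end{equation}
The expression in large parentheses is within $O(\theta+\mu)$ of $I(k\mu)$, where $I(\vartheta)=\E S_\vartheta(V)^2+\E S_\vartheta(V)/h$. The map $m\mapsto\E S_\vartheta(N+m)^2$ is even and convex, so it is smallest at $0$. Also $\E S_\vartheta(V)=-\int_0^{1/h}\Prob(|N-m|>\vartheta)\,dm$. Therefore
\[
I(\vartheta)\ge h^{-1}\Prob(|N|>\vartheta+h^{-1/2})-h^{-2}\Prob(|N|>\vartheta-h^{-1}).
\]
The hazard rate of $|N|$ at $v\ge0$ is at most $v+1$. For $\vartheta\le\sqrt h$, the first probability is thus at least $e^{-6}$ times the second. If $h\ge2e^6$, then $I$ has a positive minimum on $[0,\sqrt h]$. For small $\theta$ and large $n$, the first term of \eqref{eq:split} is then at least $c/r$.

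The vector $v_k$ is determined by $\bar\xi$ and the $\alpha_i$, which are independent of $\xi_i-\bar\xi$. Conditionally on them, the second term is centered Gaussian with variance at most $9/(nr)$. The third is at most $3\max_i\alpha_i$ in absolute value. There are $O(n)$ pairs $(i,k)$. So, outside an event of probability $O(ne^{-c'n/r})$ with $c'>0$, both terms are always smaller than $c/(3r)$ in absolute value. This event is negligible, and \eqref{eq:cycle} is proved.

\emph{Conclusion.} Let $T=2k_*+1\le3sn/r$. Outside a negligible event, $|u^t|_2\le3h+1\le4h$ for all $t\le T$, and
\[
\ell(u^T)\le h^2|v_{k_*}|_2^2\le h^2\,\E S_{\sqrt h}(V)^2+O\big(h^2(\theta+\mu)\big).
\]
The first term tends to zero as $h\to\infty$. Choose $h$ large, then $\theta$ small, then $n$ large.
\end{proof}

\begin{proof}[Proof of the second part]
The loss is odd, so $\loss_{\rm noise}=\loss_0=0$. Outside a negligible event, $||B_0|_2-1|\le\tau$ and $0<\langle y,B_0\rangle\le\tau$. Since $|B_t-B_0|_\infty\le2K\tau$, we have $1/2\le|B_t|_2\le2$ for small $\tau$.

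The first gradient of $A$ has negative entries, so $a_1=4$. Whenever $a\ge4$, we have $|u|_2\ge2$ and the loss equals $-\langle y,B\rangle/|B|_2$, which does not depend on $A$. By induction, all later gradients of $A$ vanish, and momentum alone moves $a$ upward. For $\beta_2>0$,
\[
4\le a_t=sn\sum_{k\le t}\eta_k\frac{p_{k,1}}{\sqrt{q_{k,1}}}
\le\frac4{\sqrt{1-\beta_2}}\sum_{k\ge1}k\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^{k-1}\le C .
\]
For SignSGD, $a_t=4$. This proves the bound on $M_t$.

The first gradient of $B$ is zero. Every later one, multiplied by $n$, equals $-y/|B|_2+\langle y,B\rangle B/|B|_2^3$, which is within $C\tau$ of $-y$ in $|\cdot|_2$. Lemma~\ref{lem:adam} with $g=-1$ gives $|\psi_t^B+y|_2\le C(\tau+\beta_2^{(t-1)/2})$. Using $\eta_t\le\tau^2$,
\[
\langle y,B_T\rangle\ge\Lambda_T(1-C\tau)-C\tau^2\ge\tau/2
\]
for a small enough constant $\tau$. Hence $\ell(u^T)\le-\tau/4$ outside a negligible event, and $\loss_T\le-\tau/5$ for large $n$.
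\end{proof}

\end{document}
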